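# Low Regret Shopping Can Rule Out Subgame Perfect Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firms that know each other's costs and discount by $\delta$ set history dependent prices. The consumer commits to a shopping rule and sees only the price of the firm she visits. Her regret relative to the best single firm has to be small against all pricing strategies.

If regret is small enough after every history and $\delta$ is close to one, identical firms can sustain nearly the monopoly price. Yet any such rule can be changed in the distant future so that the subgame perfect equilibrium outcome is unique and nearly competitive. For this the consumer must know $\delta$ and a bound on costs below her willingness to pay. With a fixed bound and a fixed number of identical firms, regret can be kept within a factor $O(\sqrt{\log(1/(1-\delta))})$ of the minimax value.

A second rule uses neither $\delta$ nor a cost bound and has vanishing average regret. For almost all costs it holds the average price in every subgame perfect equilibrium to the second lowest cost plus a term that vanishes as $\delta\to1$. These results concern exact equilibria.

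JEL Classification: D43, L13, C73.

Keywords: regret, collusion, repeated price competition, time consistency.

## 1 Introduction

A consumer without beliefs about prices can protect herself by keeping her regret small. Whatever the firms do, she then pays little more than she would have paid at the best of them. This is of no use if all firms charge the monopoly price. Low regret even seems to help a cartel. When a firm defects and its rivals cut their prices, the consumer has to follow the low prices, so she carries out the punishment herself. We ask whether low regret must expose her to collusion.

Our starting point is Schlag (2004), in which each firm fixes a price, or a price distribution, once and for all. For a duopoly with fixed prices and moderately myopic consumers, he shows that minimizing maximum regret after every history selects marginal cost pricing. He leaves nonstationary pricing open.

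The closest result with history dependent behavior is due to Braverman, Mao, Schneider and Weinberg (2019). Against any bandit algorithm with low adversarial regret, they exhibit strategic arms and an approximate Nash equilibrium that leave the decision maker almost nothing. Their own mechanism secures about the second best mean, but gives up low regret. Esmaeili, Shin and Slivkins (2023) combine incentives with guarantees for stochastic rewards. Johnson, Rhodes and Wildenbeest (2023) show how a platform that sees all prices can destabilize collusion by steering demand. In Hartline, Long and Zhang (2024) and Arunachaleswaran et al. (2024) it is the sellers whose regret is small.

We allow any number of firms, unequal costs and arbitrary pricing strategies. Unlike those in Schlag (2004), our firms discount the future. Regret is measured against all strategies, including those that react to the consumer.

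We first consider rules that are time consistent in the sense that regret is small after every history. Every such rule lets patient identical firms sustain almost any price between cost and the monopoly price in an exact subgame perfect equilibrium. Thus time consistency, which selects competition under fixed prices, guarantees that collusion is possible under flexible prices.

Our main result is that low regret itself does not have this consequence. Any time consistent rule can be changed, in rounds of small total weight, so that the equilibrium outcome is unique. The consumer then pays on average at most slightly more than the second lowest cost. She needs to know $\delta$ and an upper bound on costs below one. For a fixed bound and a fixed number of identical firms, regret and markup can be made $O(\sqrt{(1-\delta)\log(1/(1-\delta))})$, while no rule has regret of smaller order than $\sqrt{1-\delta}$. With unequal costs our bound is the square root of the former one. If she knows the cost of identical firms, she can rule out collusion in all Nash equilibria.

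We then construct one rule that depends only on the number of firms. Its average regret vanishes as the horizon grows, though slowly. For almost all costs, including all rational ones, it prevents subgame perfect collusion as the firms become patient.

The rules rely on backward induction with small fines. This idea is due to Abreu and Matsushima (1992) and Glazer and Perry (1996), and Matsushima (2012) uses small fines to obtain uniqueness in a finitely repeated game. The difficulty here is that the consumer controls no prices and has almost no freedom in her visits. A firm can overcharge in any round, and she cannot afford a reward for each round in which it refrains. Our device is an account that is restored whenever a rival deviates. It only has to cover what one firm can gain while its rivals behave, and low regret makes that amount small.

Section 2 presents the market. Section 3 treats a known discount factor and Section 4 an unknown one. Section 5 concludes. The regret calculations and the construction of the accounts are in the appendix.

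## 2 The Market

There are $n\ge2$ firms with marginal costs $c_i\in[0,1)$ and discount factor $\delta\in(0,1)$. These are common knowledge among the firms. Write $\theta=1-\delta$, and let $c_{(2)}$ be the second lowest cost, counting ties.

One consumer values one unit per round at 1. In round $t$ the firms simultaneously post prices $p_{it}\in[0,1]$. Without seeing them, she either visits a firm $a_t$ and buys, or stays home. Staying home is written $a_t=0$ and recorded as paying $p_{0t}=1$. A *shopping rule* assigns a distribution of $a_t$ to each history of her visits and of the prices she paid.

The firms know her rule and observe all past prices and visits. Firm $i$ maximizes

$$\theta\,E\sum_{t\ge1}\delta^{t-1}1\{a_t=i\}(p_{it}-c_i).$$

An *equilibrium* is a subgame perfect equilibrium among the firms. To avoid questions of measurability, lotteries over prices have countable support. The *outcome* is the joint distribution of visits and prices paid. The *average price* is $\theta E\sum_t\delta^{t-1}p_{a_tt}$, so the consumer's payoff is one minus the average price.

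A rule has *regret* at most $\rho$ if, for all strategies of the firms and every firm $i$,

$$\theta\,E\sum_{t\ge1}\delta^{t-1}(p_{a_tt}-p_{it})\le\rho .$$

For stationary prices this is the criterion of Schlag (2004). A rule has *sequential regret* at most $\rho$ if the same inequality holds after every history, with discounting restarted there. Either bound also applies to the sum up to any fixed date, because all later prices can be set to 1.

The *fixed share rule* of Appendix A.1 has sequential regret at most

$$\rho_0=\sqrt{2n\theta\,(\log(n/\theta)+2)}\qquad(\theta\le1/2).\tag{1}$$

When $n\theta\le1$, every rule has regret at least a constant times $\sqrt{n\theta}$.

## 3 Equilibrium Analysis

### 3.1 Time Consistent Rules

Small sequential regret allows a cartel to direct the consumer to any member at any time. We combine this with player specific punishments in the manner of Fudenberg and Maskin (1986). Some care is needed because a best response to an arbitrary rule need not exist.

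**Proposition 1** *Let all firms have cost $c$, and let the rule have sequential regret at most $\rho$. If $P\in(c,1)$ satisfies*

$$(P-c)(1-P)\ge100\,n^3(\rho+\theta),$$

*then there is an equilibrium in which every price on the path is at least $P$.*

**Proof.** Let $\tau$ be the least integer with $\lambda:=\delta^\tau\le1-1/(2n)$. The hypothesis gives $\theta\le1/(2n)$, so $\lambda\ge1-1/n$.

*Rotations.* A rotation is an infinite sequence of cycles. Each cycle gives every firm one turn of $\tau$ rounds. In its turn a firm posts $P$ and all others post 1. The order of turns is fixed, except that the last two firms may swap places in some of the cycles $4,\dots,2\tau+3$.

Call a payoff *ideal* if it is computed as though the consumer always visits the firm whose turn it is. Each round she spends elsewhere adds $1-P$ to her regret relative to that firm. Within one turn such rounds therefore have expected weight at most $\rho/(1-P)$, measured from any starting point in the turn. Summing over the current and all later turns, every continuation payoff in a rotation is within

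$$z=\frac{(2n+1)\rho}{1-P}$$

of the ideal one. Put

$$V=\frac{(P-c)(1-\lambda)}{1-\lambda^n}\ge\frac{P-c}{n},\qquad u=\lambda^{n-2}(1-\lambda)V .$$

Without swaps, the last firm has ideal payoff $\lambda^{n-1}V$ and the one before it has $\lambda^{n-1}V+u$. Swaps transfer at most $\lambda^{3n}u\le u/4$ between them.

The hypothesis gives $\theta+\rho+2z\le0.055\,(P-c)/n^2$. Since $1/4\le\lambda^n\le2/3$ and $\lambda^{n-2}\ge1/3$,

$$\min\{\lambda^2u/2,\ (1-\lambda^n)u\}\ge\frac{P-c}{18n^2}>\theta+\rho+2z.\tag{2}$$

*Strategies.* Play starts with a rotation. A unilateral deviation by firm $i$ starts a war against $i$, unless one is already in progress. Simultaneous deviations start no war. A war lasts $2\tau$ rounds, in which the rivals post $c$ and firm $i$ posts prices specified below. A rotation with $i$ last follows. The swap in cycle $s+3$ takes place exactly if $i$ posted its specified price in round $s$ of the war.

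*Firms not under attack.* Outside its own turn in a rotation, a firm's $k$th next turn begins within $kn$ turns. During its turn its ideal profit per round is $P-c\ge V$. Its ideal continuation payoff is thus always at least $\lambda^nV=\lambda^2(\lambda^{n-1}V+u)$. A firm that is punishing another earns zero until the next rotation starts. In both cases conforming yields at least

$$\lambda^2(\lambda^{n-1}V+3u/4)-z .$$

A firm under attack earns at most $\rho$ during the war, because its profit is at most the consumer's regret relative to a rival that posts $c$. So a deviation that starts a war yields at most

$$\theta+\rho+\lambda^2(\lambda^{n-1}V+u/4)+z .$$

By (2) it is unprofitable.

*The firm under attack.* Compare two rotations that differ by one swap in favor of $i$. They agree until the cycle concerned. From there the swap raises the payoff of $i$ by at least $(1-\lambda^n)u-2z>0$. Only finitely many cycles are concerned. Hence there is $\xi>0$ such that each swap is worth at least $\xi$ to $i$ at every history in the war, whatever its war prices and the other swaps.

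At each such history, take the supremum of the payoff of $i$ over its remaining war prices, assuming that the current and all remaining swaps are granted. Specify a current price that lowers this supremum by at most $\xi/(2\tau)$. Conforming throughout the war then falls short of the supremum by at most $\xi$. A deviation forfeits a swap and falls short by at least $\xi$. The one-shot deviation principle completes the proof. ∎

### 3.2 The Deferred Reward Rule

Fix $\Delta>0$. Given a cost vector $c$, define *target prices* as follows. The firm with the lowest cost, say firm 1, has target $\max\{c_1,c_{(2)}-\Delta\}$. Ties are broken by index. Every other firm has its own cost as target. With identical costs all targets equal marginal cost.

Suppose the consumer follows a rule $f$ for $m$ rounds, which the firms weight by $d_t\in(0,1]$. Suppose that after every history her expected weighted regret over the rest of these rounds is at most $R$. Let

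$$\varepsilon\ge1+R+\Delta\sum_{t\le m}d_t+R/\Delta,\qquad\text{or only }\varepsilon\ge1+R\text{ if costs are identical.}\tag{3}$$

Proposition 6 in the appendix provides bonuses $\beta_i(h;c)\in[0,3\varepsilon]$, depending on her history $h$ after round $m$, with the following property.

> **(S)** Take any history and suppose firm $i$ is visited. If all later prices equal their targets, then charging anything other than its target lowers its expected weighted profit plus bonus by at least $\varepsilon/m$.

The consumer does not know $c$ and cannot make transfers. She therefore learns $c$ from prices and pays the bonuses in visits.

Fix $v\in(0,1]$, a set of messages $B\subset[0,1-v]$, a set of cost vectors $\mathcal C\subset B^n$, and a function $g:B\to[2/v,3/v]$. Put $g=0$ outside $B$. A *session* has three parts, with firm indices taken modulo $n$.

1. In rounds $1,\dots,m$ she follows $f$.
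2. In round $m+i$ she visits firm $i$. Its price $y_i$ is its *forecast* of the report of firm $i+1$.
3. In round $m+n+i$ she visits firm $i$. Its price $b_i$ is its *report*.

Let $c^i$ be the vector of reports with $b_i$ replaced by $y_{i-1}$. This vector contains no message of firm $i$. The *award* of firm $i$ is

$$A_i=\frac{\beta_i(h;c^i)}{1-y_{i-1}}+\frac2v\,d_{m+i}\,1\{y_i=b_{i+1}\}+d_{m+n+i}\,g(b_i),\tag{4}$$

where the first term is zero if $c^i\notin\mathcal C$. Thus $0\le A_i\le8\varepsilon/v$. The award is the expected weight of later rounds in which she visits $i$ whatever it charges. At price 1 these visits are worth $(1-c_i)A_i$.

Now let $f$ have sequential regret at most $\rho$. Take $d_t=\delta^{t-1}$, $R=\rho/\theta$, $\Delta=\sqrt\rho$, $B=[0,1-v]$ and $g(b)=3/v+\log(1-b)$. We distinguish two cases.

- *Identical costs:* $\mathcal C$ is the diagonal of $B^n$, and $\sigma=\theta+\rho$.
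- *Arbitrary costs:* $\mathcal C=B^n$, and $\sigma=\theta+\rho+2\sqrt\rho$.

In both cases $\varepsilon=\sigma/\theta$ satisfies (3). Put $\kappa=8n\sigma/v$, and let $m$ be the largest integer with $\delta^{m+2n}\ge\kappa$.

The *deferred reward rule* runs one session. It then selects firm $i$ with probability $\theta A_i/\delta^{m+2n}$ and visits that firm forever. These probabilities sum to at most one. With the remaining probability the consumer stays home forever.

**Proposition 2** *Let $f$ have sequential regret at most $\rho$, and assume $\kappa<1/2$.*

*(i) The deferred reward rule agrees with $f$ in the first $m$ rounds, where $\delta^m\le2\kappa$. Its regret is at most $\rho+2\kappa$.*

*(ii) For every cost vector in $\mathcal C$ an equilibrium exists, and all equilibria have the same outcome. In it every sale in the first $m$ rounds is at the target price, and the average price is at most $c_{(2)}+\rho+2\kappa$.*

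**Proof.** (i) Since $(2n+1)\theta\le\kappa<1/2$, we have $\delta^{2n+1}>\kappa$, so $m\ge1$. Also $\delta^m\le\delta^{m+2n+1}+(2n+1)\theta\le2\kappa$. The first $m$ rounds contribute at most $\rho$ to regret, and the others at most $\delta^m$.

(ii) We work backwards and show that, after every history, a firm that may be visited has a unique optimal price. Once later prices paid have been pinned down in this way, a posted price affects payoffs only if the firm is visited.

After the session visits do not depend on prices, so the selected firm charges 1.

The report of firm $i$ affects its payoff only through

$$d_{m+n+i}\,[\,b_i-c_i+(1-c_i)g(b_i)\,].$$

On $B$ the bracket has derivative $(c_i-b_i)/(1-b_i)$. Its unique maximum there is at $b_i=c_i$, with value at least 2. Outside $B$ it is at most 1. So every report is truthful.

A correct forecast is then worth at least $2d_{m+i}$, while a different price raises current profit by at most $d_{m+i}$. So $y_i=c_{i+1}$.

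Hence $c^i=c$ for every $i$, whatever happened in the first $m$ rounds. The first term of (4) is then worth exactly $\beta_i(h;c)$ to firm $i$. Its other payoffs after round $m$ do not depend on $h$. By (S) and induction from round $m$ to round 1, the target price is uniquely optimal.

This proves uniqueness of the outcome. The prices found admit no profitable one-shot deviation, so they form an equilibrium. Finally, the lowest target is at most $c_{(2)}$. Applying the regret bound of $f$ to the target prices gives the bound on the average price. ∎

For the fixed share rule and identical costs, (1) shows that regret and markup are both

$$O\!\left(v^{-1}n^{3/2}\sqrt{\theta\log(n/\theta)}\right).$$

Subgame perfection is used to make the messages truthful after every history. If the consumer knows the common cost $c$, messages are not needed. Take the case of identical costs with $v=1-c$, omit the message rounds, and after round $m$ select firm $i$ with probability $\theta\beta_i/((1-c)\delta^m)$.

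**Proposition 3** *Let all firms have a cost $c$ known to the consumer, and keep the assumptions of Proposition 2. The rule just described has regret at most $\rho+2\kappa$. An equilibrium exists, and in every Nash equilibrium all sales in the first $m$ rounds are almost surely at price $c$.*

**Proof.** The regret bound and existence follow as before. Suppose that in some Nash equilibrium $t\le m$ is the last round in which, with positive probability, a firm sells at a price other than $c$. Let $i$ be such a firm, and let $Y_i$ be as in Proposition 6. By parts (a) and (b) of that proposition, its payoff is at most $\theta$ times the expectation of $Y_i$ after round $t$.

Let $i$ instead post $c$ in rounds $t,\dots,m$ and 1 afterwards. By parts (b) and (c), this strictly raises the expectation of $Y_i$ after round $t$. By parts (a), (b) and (d), no reaction of the rivals can lower that expectation later. The deviation is profitable, a contradiction. ∎

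### 3.3 Summary

For patient identical firms, a time consistent rule and its deferred reward version make the same choices except in rounds of vanishing total weight. The first sustains almost the monopoly price. The second forces marginal cost pricing outside those rounds. It is not time consistent, because the consumer eventually stops responding to prices. Proposition 1 shows that some failure of time consistency is necessary.

The restriction to exact equilibria matters. The two rules give payoffs that differ by at most $2\kappa$, so the cartel of Proposition 1 remains a $4\kappa$-Nash equilibrium. This agrees with Braverman et al. (2019). Proposition 3 shows that, in our market, their impossibility result has no counterpart for exact Nash equilibria.

## 4 Unknown Discount Factor

The deferred reward rule uses the exact value of $\delta$, and its regret would be large for a much more patient consumer. We now remove both features, together with the bound on costs. The consumer repeats short sessions, within which discounting hardly matters. Occasional long pauses replace the end of the game. Constants in this section may depend on $n$.

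The *phased rule* proceeds in phases $k=k_1,k_1+1,\dots$. In phase $k$ put $m=2^k$. The consumer rounds each price she sees up to a multiple of $m^{-2}$ and uses only the rounded prices. She runs $m^9$ sessions, each started afresh, and then stays home for $m^9$ rounds.

In each session $f$ is the fixed share rule for horizon $m$, with the bound $R=R(m)$ of Proposition 5. The other parameters are

$$d_t=1,\qquad v=1/k,\qquad\Delta=2^{-\lceil k/4\rceil},\qquad\varepsilon=1+R+\Delta m+R/\Delta .$$

The set $B$ consists of the multiples of $m^{-2}$ in $[0,1-v]$, and $\mathcal C=B^n$. All targets are then multiples of $m^{-2}$. For $b\in B$ define the *threshold* $s(b)=b+m^{-2}/\sqrt2$. Define $g$ on $B$ by

$$g(0)=3/v,\qquad g(b+m^{-2})=g(b)-\frac{m^{-2}}{1-s(b)} .$$

The total decrease is at most $1/v$, so $g$ has the required range.

Each session ends with $L=\lceil8nk\varepsilon\rceil$ reward rounds. She spends all of them at firm $i$ with probability $A_i/L$, and otherwise at home. Note that $L=O(m^{4/5})$. Choose $k_1\ge3$ so that $2n+L\le m$ and $\varepsilon\ge5$ in every phase. A session then lasts at most $2m$ rounds.

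**Proposition 4** *The phased rule depends only on $n$ and has the following properties.*

*(i) There is a constant $C$ such that, for all strategies of the firms, all $i$ and all $T$,*

$$E\sum_{t\le T}(p_{a_tt}-p_{it})\le C\,T^{0.98}.$$

*(ii) An equilibrium exists for all costs and all $\delta\in(0,1)$.*

*(iii) There is a set $N\subset[0,1)$ of Lebesgue measure zero, containing no rational number, with the following property. If no $c_i$ lies in $N$, then for every $\delta$ the average price in every equilibrium is at most*

$$c_{(2)}+C'(1-\delta)^{0.02},$$

*where $C'$ depends only on $n$ and the costs.*

**Proof.** (i) A session, or an initial part of one, contributes at most $R+m\cdot m^{-2}+2n+L=O(m^{4/5})$. Including the pauses, the phases up to $k$ contribute $O(2^{9.8k})$. If round $T$ lies in phase $k>k_1$, then $T\ge2^{10(k-1)}$.

(ii) Restrict the firms to rounded prices. Each round then has finitely many actions, and there are countably many histories. Equilibria of the finite truncations have a pointwise convergent subsequence, whose limit is an equilibrium because of discounting (Fudenberg and Levine, 1983). Extend it by letting all firms treat any other price as its rounded value. A price then never yields more than its rounded value, so this is an equilibrium of the full game.

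(iii) *Step 1: the exceptional set.* Let $N$ consist of the numbers that lie within $m^{-3}$ of a threshold in infinitely many phases. The numbers that do so in phase $k$ have measure at most $2/m$. So $N$ is null by the Borel–Cantelli lemma.

If $x$ is rational with denominator $q$, then $m^2(x-s(b))$ lies in $q^{-1}\mathbb Z-1/\sqrt2$. This set is bounded away from zero, so $x\notin N$.

Fix costs outside $N$. Choose $k_0$ such that, in every phase $k\ge k_0$, each $c_i$ is at most $\max B$ and at least $m^{-3}$ away from every threshold.

*Step 2: one session without discounting.* Consider a phase $k\ge k_0$, with rounded prices only and with price 1 in the reward rounds. Raising the report from $b$ to the next element of $B$ changes the profit of firm $i$ by

$$m^{-2}\,\frac{c_i-s(b)}{1-s(b)} .$$

A report outside $B$ is worse than any report in $B$ by at least 1. So there is a unique best report $\hat c_i$. It satisfies $|\hat c_i-c_i|\le m^{-2}$ and beats every other report by at least $m^{-5}$. Given these reports, the forecast $\hat c_{i+1}$ beats every other by at least 1.

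Call *prescribed* these messages, the target prices for $\hat c$, and price 1 in reward rounds. In the first $m$ rounds, (S) applies to a firm with cost $\hat c_i$. Replacing $\hat c_i$ by $c_i$ changes any session profit by at most $2m\cdot m^{-2}$. Conditional on a visit, the prescribed price is therefore better than any other by at least $(\varepsilon-4)/m\ge1/m$. Each firm is visited with probability at least $1/(nm)$.

Thus, in any round before the reward rounds, a firm that may be visited loses at least $m^{-5}$ in expectation by not posting the prescribed price, provided that later prices are as prescribed.

*Step 3: backward induction.* Let $K$ be the largest integer with $2^{8K}\le1/\theta$, and put $M=2^K$. Then $\theta>1/(256M^8)$. Profits after the pause that ends phase $K$, discounted to any round before that pause, have absolute value at most

$$\zeta=\delta^{M^9}/\theta\le256M^8e^{-M/256}.$$

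By enlarging $C'$ we may assume that $\delta$ is so close to one that $K\ge k_0$ and $\zeta<M^{-5}/4$.

Fix an equilibrium. Consider the rounds of sessions in phases $k_0,\dots,K$, other than reward rounds. We claim that in these rounds, after every history, each firm that may be visited posts a price that rounds to the prescribed one.

Assume this for all such rounds after round $t$. Compare two plans of a firm that may be visited in round $t$.

- Post a price that does not round to the prescribed one, and then follow the equilibrium strategy.
- Post exactly the prescribed prices from round $t$ until the pause ending phase $K$.

Until that pause, visits depend only on rounded prices. So the profit of the first plan up to the pause can only rise if we round its current price up and replace its later prices by the prescribed ones. After this replacement both plans earn the same in all later sessions before the pause.

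Discount all profits to the first round of the current session. Discounting changes the profit from this session by at most $2m^2\theta\le2m^{-6}$ under either plan. By Step 2, and since $m\ge8$, the second plan is better by at least

$$m^{-5}-4m^{-6}-2\zeta>0 .$$

This proves the claim.

*Step 4: prices.* In phases $k_0,\dots,K$ the lowest target is at most $c_{(2)}+m^{-2}$. Prices paid are at most the prescribed ones. The count in part (i) therefore gives

$$E\sum_{t\le T}(p_{a_tt}-c_{(2)})\le C''T^{0.98}$$

for all $T$ up to the last round $T^*$ of phase $K$. Here $C''$ also absorbs the phases before $k_0$, and does not depend on $\delta$.

Let $G$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $1/\theta$. Average the last bound over $T=\min\{G,T^*\}$ and use concavity. The average price exceeds $c_{(2)}$ by at most

$$\theta\,C''E\,G^{0.98}+\delta^{T^*}\le C''\theta^{0.02}+\delta^{T^*}.$$

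Since $T^*\ge M^{10}$, we have $\delta^{T^*}\le e^{-M^2/256}=O(\theta)$. ∎

## 5 Conclusion

A consumer who sees one price per round and does not know costs can have low regret against all pricing strategies and still rule out subgame perfect collusion. Against patient identical firms she cannot do so while keeping regret low after every history.

Our rules rely on long chains of backward induction among firms that know each other's costs. They show what low regret permits, and we do not offer them as descriptions of behavior. We do not know whether a rule that attains minimax regret exactly can prevent collusion. It is also open whether collusion can be excluded from all Nash equilibria when the consumer does not know the cost, and how far the exponent in Proposition 4 can be lowered.

## A Regret and Bonuses

### A.1 The Fixed Share Rule

The following rule is a version of Exp3.S (Auer et al., 2002), which builds on Herbster and Warmuth (1998). Its analysis is standard. We include it because we need the bound after every history.

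For a horizon $T\ge2$ put $\gamma=1/T$ and $\eta=\sqrt{2(\log(nT)+2)/(nT)}$. Start with weights $w_j=1/n$, and visit firm $j$ with probability $w_j$. After paying $p_a$ at firm $a$, set

$$\ell_j=\frac{p_a\,1\{j=a\}}{w_j},\qquad w_j'=(1-\gamma)\frac{w_je^{-\eta\ell_j}}{\sum_lw_le^{-\eta\ell_l}}+\frac\gamma n .$$

A round at home, which the rule never prescribes, leaves the weights unchanged.

**Proposition 5** *After every history, the expected total regret of this rule over the next $s\le T$ rounds is at most*

$$R(T)=\sqrt{2nT(\log(nT)+2)} .$$

*For $T=1/\theta$ its sequential regret is at most $\theta R(T)=\rho_0$.*

**Proof.** We use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\log(1-\gamma)\ge-2\gamma$. These give

$$\log w_i'-\log w_i\ge-2\gamma-\eta\ell_i+\eta p_a-\frac{\eta^2}{2w_a}.$$

Given the past and the posted prices, $E\ell_i=p_i$ and $E(1/w_a)=n$. All weights lie in $[\gamma/n,1]$. Summing over any $s$ consecutive rounds therefore bounds expected regret relative to firm $i$ by

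$$\frac{\log(n/\gamma)}\eta+s\Big(\frac{\eta n}2+\frac{2\gamma}\eta\Big).$$

This is increasing and affine in $s$, and equals $R(T)$ at $s=T$. Averaging over a geometric $s$ with mean $1/\theta$ gives the discounted bound. ∎

For comparison, let $T\ge n$. The construction of Auer et al. (2002) gives, for any rule, stationary random prices with expected $T$-round regret at least a constant times $\sqrt{nT}$. Under stationary prices no round has negative expected regret relative to the cheapest firm. Taking $T=\lfloor1/\theta\rfloor$ gives the lower bound stated in Section 2.

### A.2 Accounts

Fix $f$, $m$, the weights $d_t$, the bound $R$, a cost vector $c$ and its targets as in Section 3.2. Let $\varepsilon$ satisfy (3).

A *node* is either a history $h$ of the consumer of length at most $m$, or a pair $(h,a)$ in which the next visit $a$ has been chosen but its price has not been recorded. Histories of length $m$ are terminal. A firm *obeys* if it charges its target when visited, and otherwise *disobeys*. A round at home counts as obedient.

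**Proposition 6** *There are bonuses $\beta_i(h;c)\in[0,3\varepsilon]$ and functions $Y_i$ on the nodes such that, at terminal nodes, $Y_i$ is the weighted profit of firm $i$ plus its bonus, and:*

*(a) the consumer's choice of visit leaves $Y_i$ unchanged in expectation;*

*(b) an obedient price leaves $Y_i$ unchanged;*

*(c) if firm $i$ disobeys, $Y_i$ falls by at least $\varepsilon/m$;*

*(d) if the target of $i$ equals $c_i$, then $Y_i$ does not fall when a rival disobeys.*

*In particular, (S) holds.*

**Proof.** At each node let $U_i$ be the expected total weighted profit of firm $i$, past and future, if all firms obey from that node on. Let $W_i$ be the supremum of this quantity when $i$ alone may choose its remaining prices freely. Put $Z_i=W_i-U_i\ge0$.

*Step 1: $Z_i\le\varepsilon$.* Consider a history $h$, and let $D$ be the weight of the remaining rounds. Let $\underline p$ be the lowest target among the rivals of $i$, and suppose the rivals obey. Then

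$$E\sum_t d_t(p_{a_tt}-\underline p)\le R,$$

where the sum is over the remaining rounds. The terms with $a_t\ne i$ are nonnegative. So the future profit of $i$ is at most

$$R+D\max\{\underline p-c_i,0\}.\tag{5}$$

If $i$ is not the designated lowest cost firm, or if costs are identical, then $\underline p\le c_i$. In that case (5) equals $R$, and obedience yields zero.

Otherwise $\underline p=c_{(2)}$. If $c_{(2)}-c_i\le\Delta$, then (5) is at most $R+\Delta D$, and obedience again yields zero. If $c_{(2)}-c_i>\Delta$, every alternative to firm $i$ costs the consumer at least $\Delta$ more than its target. Under obedience the expected weight of rounds spent elsewhere is then at most $R/\Delta$. So obedience yields at least $D(c_{(2)}-c_i-\Delta)-R/\Delta$.

In every case the upper and lower bounds depend on $h$ only through its length, and differ by at most $\varepsilon-1$. At a node $(h,a)$ the current price adds at most 1 to this difference. Hence $Z_i\le\varepsilon$ at all nodes.

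*Step 2: the accounts.* Give each firm an account $M_i$, initially equal to $\varepsilon$, and update it as follows.

- On moving from $h$ to $(h,a)$, add $Z_i(h,a)-Z_i(h)$ to $M_i$ if $M_i<\varepsilon$. Otherwise leave it unchanged.
- After an obedient price leave all accounts unchanged.
- If firm $j$ disobeys, set $M_j$ equal to $Z_j$ at the new node. Replace each other account $M_i$ by $\max\{M_i,\varepsilon\}$.

We claim that $Z_i\le M_i\le2\varepsilon$ at every node. In the first update, an account below $\varepsilon$ keeps its distance from $Z_i$ and grows by at most $\varepsilon$. An account of at least $\varepsilon$ stays at or above $Z_i$ by Step 1. An obedient price leaves $U_i$ unchanged and cannot raise $W_i$, so it cannot raise $Z_i$. The third update preserves the claim by Step 1.

*Step 3: the bonuses.* Let $k_i$ count the rounds in which $i$ has disobeyed. Put

$$Y_i=U_i+M_i+\frac\varepsilon m(m-k_i).$$

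At a terminal node let $\beta_i$ be the sum of the last two terms. Then $0\le\beta_i\le3\varepsilon$.

Both $U_i(h)$ and $W_i(h)$ are averages of their values at the nodes $(h,a)$, so the same holds for $Z_i$. This gives (a). Part (b) is immediate.

Suppose $i$ disobeys at the node $x=(h,i)$, leading to $x'$. Then

$$U_i(x')+M_i(x')=W_i(x')\le W_i(x)=U_i(x)+Z_i(x)\le U_i(x)+M_i(x),$$

and $k_i$ grows by one. This gives (c).

If the target of $i$ equals its cost, $U_i$ is just its past profit. A rival's disobedience leaves this unchanged and does not lower $M_i$. This gives (d).

Finally, if all later prices are obedient, (a) and (b) show that the current value of $Y_i$ is the expected profit plus bonus. So (S) follows from (b) and (c). ∎
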